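# GELU Experts Resonate with Quadratic Gates: Sharp Lower Bounds for Expert Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic gating mixtures of experts serve as a statistical model of self-attention. Existing theory recommends pairing the quadratic monomial gate with non-linear experts such as GELU networks, and reports expert estimation rates between $n^{-1/2}$ and $n^{-1/4}$. We show that this pair can be far slower, even when the number of experts is known and the experts are well separated. Rescaling a GELU neuron produces a Gaussian factor, which a quadratic gate can cancel. For $N$ bias-free two-layer GELU experts with distinct neurons, the worst rate of least squares at a fixed truth is exactly $n^{-1/(4N-2)}$, and no estimator does better locally. For two experts of width $m$, the minimax rate is exactly $n^{-1/(16m-6)}$. The rate returns to $n^{-1/2}$ with linear, tanh, sigmoid or SiLU experts, or with a linear gate. With a second hidden layer, no non-constant two-expert monomial gate admits a polynomial rate independent of the width.

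## 1 Introduction

A mixture of experts (MoE) [7] averages several expert functions with input-dependent weights:
$$f(x)=\sum_{j=1}^N g_j(x)\,\mathcal E_j(x),\qquad g_j=\frac{e^{q_j}}{\sum_{l=1}^N e^{q_l}}. \tag{1}$$
Classically the scores $q_j$ are affine. Akbarian, Nguyen, Han and Ho [1] observed that a row of self-attention has this form with quadratic scores, and studied how fast least squares recovers the experts from $n$ noisy observations. Under a strong identifiability condition, and up to logarithms, they obtained the rate $n^{-1/2}$ for an expert fitted by one component and $n^{-1/4}$ for an expert fitted by several. They list two-layer GELU networks [5] among the experts covered. They recommend non-linear experts with the monomial scores $q_j(x)=x^\top A_jx+c_j$, and leave uniform rates to future work.

This raises two questions. Do GELU experts attain these rates at every truth? Can the rates be made uniform over well-separated models? Both answers are negative. Already for two single-neuron experts on the real line, the worst pointwise rate is $n^{-1/6}$ and the minimax rate is $n^{-1/10}$.

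**Table 1.** Minimax expert estimation rates for two well-separated, bias-free experts of width $m$.

| Gate | Experts | Rate |
|---|---|---|
| Quadratic monomial | GELU | $\asymp n^{-1/(16m-6)}$ |
| Quadratic monomial | Linear, tanh, sigmoid, SiLU | $\lesssim n^{-1/2}$ |
| Linear | GELU | $\lesssim n^{-1/2}$ |

**Contributions.**

**1. Resonance.** We identify an interaction between the quadratic gate and the GELU activation. It couples experts that are far apart in parameter space (Section 2.2).

**2. Exact worst-case pointwise rate.** If at most $R$ neurons resonate with one another, least squares attains the rate $n^{-1/(4R-2)}$ (Theorem 3.2). For every number of experts $N$, width and dimension, we construct a truth with $R=N$ at which this rate is exact (Theorem 3.3).

**3. Exact minimax rate for two experts.** We prove the lower bound $n^{-1/(8N(m-1)+10)}$ for all $N\ge2$, even with a known gate, and a matching upper bound for $N=2$ (Theorems 3.4 and 3.5). For deeper experts, slow rates occur with gates of any rank (Proposition 3.7).

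**Organization.** Section 2 sets up the model and defines resonance. Section 3 states the rates. Sections 4 and 5 discuss related work and limitations. Proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors, Frobenius for matrices and $L_2(\mu)$ for functions. The standard normal distribution function and density are $\Phi$ and $\phi$, and $\Psi=\Phi-\frac12$. Indicators are oriented: $\mathbf 1_{[a,b]}=-\mathbf 1_{[b,a]}$ when $b<a$. The moments of a function $\rho$ are $M_p(\rho)=\int\lambda^p\rho(\lambda)\,d\lambda$. Constants in $\lesssim$ and $\asymp$ may depend on the model class and, in pointwise statements, on the truth. They never depend on $n$.

## 2 Preliminaries

### 2.1 Quadratic Gating MoE with GELU Experts

Fix $N\ge2$ and $m,d\ge1$. For a parameter $G=(A_j,c_j,v_{jk},w_{jk})_{j\in[N],k\in[m]}$, let $f_G$ be the function (1) with
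$$q_j(x)=x^\top A_jx+c_j,\qquad \mathcal E_j(x)=\sum_{k=1}^m v_{jk}\,\mathrm{GELU}(w_{jk}^\top x),\qquad \mathrm{GELU}(t)=t\,\Phi(t).$$
We observe $n$ i.i.d. pairs with $X_i\sim\mu$ and $Y_i=f_{G_*}(X_i)+\varepsilon_i$, where $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ is independent of $X_i$ and $\sigma>0$.

**Universal assumptions.**

*(A1) The distribution $\mu$ on $\mathbb R^d$ has bounded support and a Lebesgue density.*

*(A2) The parameter space $\Theta$ consists of all $G$ with symmetric $A_j$, with $A_N=0$ and $c_N=0$, and with $\|A_j\|,|c_j|,|v_{jk}|\le B$ and $1/B\le\|w_{jk}\|\le B$. Here $B\ge3$ is fixed.*

**Least squares estimation.** Let $\widehat G_n$ be a measurable minimizer of $\sum_i(Y_i-f_G(X_i))^2$ over $\Theta$. We measure the error by
$$\mathcal L(G,G')=\min_{\pi}\Big(\sum_{j=1}^N\|\mathcal E_{\pi(j)}-\mathcal E_j'\|^2\Big)^{1/2},$$
where $\pi$ ranges over permutations of $[N]$. This pseudo-metric compares expert *functions*, so redundancy in the parametrization of a network cannot cause a slow rate.

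### 2.2 Resonance between the Gate and the Activation

The function $F=e^{x^\top Ax}\,v\,\mathrm{GELU}(w^\top x)$ satisfies
$$w^\top\frac{\partial F}{\partial w}-v\frac{\partial F}{\partial v}=\frac{v\,(w^\top x)^2}{\sqrt{2\pi}}\exp\Big(x^\top\big(A-\tfrac12ww^\top\big)x\Big).$$
The exponent on the right depends on the gate and the neuron only through $A-\frac12ww^\top$. We will use an integrated form of this identity.

**Proposition 2.1.** *Let $a,a'>0$, $\lambda'=(a'^2-a^2)/2$ and $h_a(\lambda)=(1+2\lambda/a^2)^{-1/2}$. Then*
$$\frac a{a'}\,\mathrm{GELU}(a't)-\mathrm{GELU}(at)=t^2\phi(at)\int_0^{\lambda'}e^{-\lambda t^2}h_a(\lambda)\,d\lambda. \tag{2}$$

*Proof.* The left side equals $at^2\int_a^{a'}\phi(st)\,ds$. Substitute $s^2=a^2+2\lambda$. ∎

**Definition 2.2.** A parameter $G$ is *regular* if the $A_j$ are distinct, all $v_{jk}$ are non-zero, and the $Nm$ vectors $w_{jk}$ are distinct up to sign. Two neurons *resonate* if they have the same matrix
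$$\Omega_{jk}=A_j-\tfrac12w_{jk}w_{jk}^\top .$$
The *resonance number* $R(G)$ is the largest number of neurons sharing one such matrix.

If $G$ is regular, two neurons of the same expert cannot resonate, so $1\le R(G)\le N$.

## 3 Convergence Analysis of Quadratic Gating MoE with GELU Experts

Resonance does not affect prediction.

**Theorem 3.1 (Regression estimation rate).** $\sup_{G\in\Theta}\mathbb E_G\|f_{\widehat G_n}-f_G\|\lesssim n^{-1/2}$.

The proof is in Appendix A.1. By Jensen's inequality, a bound $\|f_G-f_{G_*}\|\gtrsim\mathcal L(G,G_*)^r$ therefore yields the expert rate $n^{-1/(2r)}$.

### 3.1 Pointwise Rates

**Theorem 3.2.** *Let $G_*\in\Theta$ be regular and put $R=R(G_*)$. Then*
$$\|f_G-f_{G_*}\|\gtrsim\mathcal L(G,G_*)^{2R-1}\qquad\text{for all }G\in\Theta.$$
*Consequently, $\mathbb E_{G_*}\mathcal L(\widehat G_n,G_*)\lesssim n^{-1/(4R-2)}$.*

The proof is in Appendix A.2. Without resonance the rate is parametric, and at a regular truth it is never slower than $n^{-1/(4N-2)}$. This worst case occurs.

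**Theorem 3.3.** *For all $N\ge2$ and $m,d\ge1$ there are a regular $G_*\in\Theta$ and a curve $G_\epsilon\to G_*$ in $\Theta$ such that, as $\epsilon\downarrow0$,*
$$\mathcal L(G_\epsilon,G_*)\asymp\epsilon,\qquad\|f_{G_\epsilon}-f_{G_*}\|\asymp\epsilon^{2N-1}.$$
*With $\epsilon_n=n^{-1/(4N-2)}$, the following hold for large $n$.*

*(a) Every estimator $\overline G_n$ satisfies $\max_{G\in\{G_*,G_{\epsilon_n}\}}\mathbb E_G\mathcal L(\overline G_n,G)\gtrsim\epsilon_n$.*

*(b) There is a constant $c>0$ such that $\mathbb P_{G_*}\big(\mathcal L(\widehat G_n,G_*)\ge c\,\epsilon_n\big)\ge c$.*

The proof is in Appendix A.3. Part (b) concerns one fixed truth, so it is a pointwise statement of the same kind as the rates in [1].

For $m=1$, our experts are the GELU example of [1] with zero bias, and the Voronoi losses of that paper have order $\epsilon$ along the curve. Hence the inequalities in [1, Theorems 3.3 and 3.7] fail for GELU experts. Those theorems assume strong identifiability, which the example does not satisfy because $v\,\partial_v\mathcal E=\mathcal E$. Theorem 3.3 shows that this cannot be repaired by weakening the assumption.

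### 3.2 Uniform Rates

To exclude slow rates caused by merging experts, we work on
$$\Theta_\delta=\{G\in\Theta:\ \|A_j-A_l\|\ge\delta\text{ and }\|\mathcal E_j-\mathcal E_l\|\ge\delta\text{ for all }j\ne l\},$$
where $\delta>0$ is a sufficiently small constant. The minimax risk is
$$\mathfrak M_n=\inf_{\overline G_n}\sup_{G\in\Theta_\delta}\mathbb E_G\mathcal L(\overline G_n,G),$$
with the infimum over all estimators of the $N$ expert functions.

**Theorem 3.4.** *For all $N\ge2$ and $m,d\ge1$,*
$$\mathfrak M_n\gtrsim n^{-1/(8N(m-1)+10)}.$$
*This holds even if the gate is revealed to the estimator.*

**Theorem 3.5.** *Let $N=2$. Then $\|f_G-f_{G'}\|\gtrsim\mathcal L(G,G')^{8m-3}$ for all $G\in\Theta_\delta$ and $G'\in\Theta$. Consequently,*
$$\mathfrak M_n\asymp n^{-1/(16m-6)},$$
*and least squares attains this rate.*

The proofs are in Appendices A.4 and A.5. Theorems 3.3(a) and 3.4 together give $\mathfrak M_n\gtrsim n^{-1/(4Nm-2)}$ for all $N$ and $m$. The exponent in the sample complexity thus grows at least linearly with the total number of neurons.

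For comparison, changing either the gate or the activation removes the effect.

**Proposition 3.6.** *Let $N=2$. Then $\mathfrak M_n\lesssim n^{-1/2}$ after either of the following changes:*

*(i) GELU is replaced by the identity, tanh, sigmoid or SiLU;*

*(ii) the scores become $b_j^\top x+c_j$, with $b_j$ in place of $A_j$ in the definitions of $\Theta$ and $\Theta_\delta$.*

The constructions above use gate matrices of rank at most one. One more hidden layer removes this restriction.

**Proposition 3.7.** *Let $N=2$ and fix any known gate with $A_1\ne0$. Let the true experts be any two distinct GELU networks with two hidden layers. For every $\gamma>0$ there are a width and a weight bound with the following property. Over such networks, the minimax risk in any fixed $L_2(\mu)$-neighbourhood of the true experts is $\gtrsim n^{-\gamma}$.*

Both propositions are proved in Appendix A.6.

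### 3.3 Practical Implications

**1. The gate and the activation should be chosen together.** Non-linearity alone does not guarantee fast expert estimation. In Table 1, linear experts have a better worst-case rate than GELU experts, and so do SiLU experts. This is compatible with the slow rates for linear experts in [1], which arise from fitting too many experts.

**2. Accurate prediction does not certify the experts.** Two models with the same gate can have experts that differ by order $\epsilon$ and predictions that differ by only $O(\epsilon^{4N(m-1)+5})$. This matters when individual experts are interpreted or reused.

## 4 Related Work

**Estimation rates for MoE.** Ho, Yang and Jordan [6] linked slow rates in Gaussian MoE to differential equations among the parameters. Nguyen, Ho and Rinaldo [10] introduced the least squares framework for linear gates. It was extended to quadratic gates in [1] and to gated attention in [11]. Zhang and Zhang [15] determined the exact order of the polynomial system that governs the polynomial gate in [1]. The slow rates in [1, 10, 15] come from surplus components or from degenerate experts such as constants. We know of no earlier slow rates for exactly specified, well-separated GELU experts.

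**Finite mixtures.** The rate $n^{-1/(4N-2)}$ is also the minimax rate of Heinrich and Kahn [4] for $N$-component mixtures. There it arises when all components merge. Here they stay apart, and only the matrices $\Omega_{jk}$ coincide.

**Techniques.** Proving lower bounds by quadrature and upper bounds by counting sign changes is an established approach to Gaussian mixtures [8, 14, 15]. We apply it to the signed densities produced by (2). The quadrature in Appendix A.4 is a generalized Gauss–Lobatto rule [3]. Lemma B.1 uses Ostrowski's differentiation argument [12]. The norm comparison behind Theorem 3.1 is a Bernstein-type inequality for analytic families, as studied in [2].

## 5 Discussion

A quadratic gate can transfer a perturbation of one GELU expert to a distant one. We determined the exact cost in the worst pointwise case for any number of experts, and in the minimax sense for two experts.

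**Limitations.** For two-layer experts, resonance requires $A_j-A_l$ to have rank at most two, and a generic fixed truth has the parametric rate. The results concern the exact GELU with trainable outer weights, not its tanh approximation. The two-point constructions remain valid in models with biases or polynomial gates. The upper bounds and Theorem 3.3(b) are proved only for the model of Section 2.1.

**Future directions.** We have not determined the minimax exponent for $N\ge3$, and we do not claim that Theorem 3.4 is sharp there. The exact exponents for neurons with biases are also open.

---

# Supplement

Appendix A proves the results of Section 3. Appendix B contains the identifiability results used there, and relies only on the conventions at the start of Appendix A.1.

## A Proof of Theoretical Results

### A.1 Proof of Theorem 3.1

An *arc* in a set $K$ is a real analytic curve, defined near $u=0$, that lies in $K$ for small $u\ge0$. Along an arc of parameters, the gates and experts are jointly analytic in $(u,x)$. The *coefficients* of such a function $F$ are its Taylor coefficients in $u$, which are analytic functions on $\mathbb R^d$.

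We write $F=O(u^\nu)$ if the coefficients of order less than $\nu$ vanish identically. By (A1), this is equivalent to $\|F\|=O(u^\nu)$. The property passes to derivatives in $x$ and to restrictions to lines. In particular, for the jointly analytic integrals below, expansion in $t$ gives
$$\int e^{-\lambda t^2}\rho_u(\lambda)\,d\lambda=O(u^\nu)\iff M_p(\rho_u)=O(u^\nu)\text{ for all }p\ge0. \tag{3}$$

We use the curve selection lemma [9]: if $z_0$ lies in the closure of a semianalytic set $S$, there is a real analytic curve $z(u)$ with $z(0)=z_0$ and $z(u)\in S$ for small $u>0$.

**Lemma A.1.** *Let $K$ be compact and semianalytic. Let $a,b\ge0$ be such that $a^2$ and $b^2$ are minima of finitely many real analytic functions near $K$. If $a=O(b)$ as $u\downarrow0$ along every arc in $K$, then $a\lesssim b$ on $K$.*

*Proof.* Otherwise the semianalytic set $\{(z,\eta)\in K\times(0,1):b(z)^2<\eta\,a(z)^2\}$ has a point $(z_0,0)$ in its closure. Curve selection gives an arc along which $a>0$ and $b/a\to0$. ∎

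In each application, $b$ along an arc is either identically zero or comparable to an integer power of $u$. It therefore suffices to show, for every integer $\nu\ge1$, that $b=O(u^\nu)$ implies $a=O(u^\nu)$.

Let $\mathcal H$ be a Sobolev space of integer order greater than $d/2$ on a ball containing the support of $\mu$. Its point evaluations have uniformly bounded representers $K_x$. Along any arc in $\Theta^2$, the difference $f_G-f_{G'}$ has the same order in $\mathcal H$ as in $L_2(\mu)$. Lemma A.1 gives $\|f_G-f_{G'}\|_{\mathcal H}\lesssim\|f_G-f_{G'}\|$ on $\Theta^2$.

Let $G$ be the truth and put
$$h=f_{\widehat G_n}-f_G,\qquad Z_1=\frac1n\sum_i\varepsilon_iK_{X_i},\qquad Z_2=\mathbb E[K_X\otimes K_X]-\frac1n\sum_iK_{X_i}\otimes K_{X_i}.$$
The least squares inequality $\sum_ih(X_i)^2\le2\sum_i\varepsilon_ih(X_i)$ yields
$$\|h\|^2\le2\|h\|_{\mathcal H}\|Z_1\|_{\mathcal H}+\|h\|_{\mathcal H}^2\|Z_2\|_{\rm HS}.$$
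Since $\|h\|_{\mathcal H}\lesssim\|h\|\lesssim1$, we get $\|h\|\lesssim\|Z_1\|_{\mathcal H}+\|Z_2\|_{\rm HS}$. Both $Z_1$ and $Z_2$ are averages of i.i.d. centred, square-integrable Hilbert space vectors. Their expected norms are therefore $O(n^{-1/2})$. ∎

### A.2 Proof of Theorem 3.2

**Lemma A.2.** *Let $\rho$ be integrable and supported in a fixed bounded interval, with at most $Z$ sign changes. Suppose that $|\rho(\lambda)|\ge\gamma|\lambda-z_0|^r$ on an interval $J$, where $\gamma>0$ and $r\ge0$. Then*
$$\max_{p\le Z}|M_p(\rho)|\gtrsim\gamma\,|J|^{Z+r+1}.$$

*Proof.* Let $\omega$ be the monic polynomial with a simple zero at each sign change. Its coefficients are bounded, so $\int|\omega\rho|=|\int\omega\rho|\lesssim\max_{p\le Z}|M_p(\rho)|$. On at least half of $J$, the distance to $z_0$ and to every zero of $\omega$ is at least $|J|/(4Z+4)$. Integrate over this half and use $|J|\lesssim1$. ∎

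For $s=(s_{jk})$ near $(1,\dots,1)$, let $G_*^s$ be obtained from $G_*$ by replacing $(v^*_{jk},w^*_{jk})$ with $(v^*_{jk}/s_{jk},\,s_{jk}w^*_{jk})$. It need not lie in $\Theta$.

Take an arc with $f_{G(u)}-f_{G_*}=O(u^\nu)$, where $\nu\ge1$. By Lemma A.1, it suffices to show that $\mathcal L(G(u),G_*)^{2R-1}=O(u^\nu)$. By Proposition B.2, we may replace $G(u)$ with $G_*^{s(u)}$, where $s_{jk}(0)=1$.

Choose a unit vector $\theta$ such that the numbers $a_{jk}=|\theta^\top w^*_{jk}|$ are positive and distinct, and such that distinct matrices $\Omega$ among the $\Omega^*_{jk}$ give distinct values $\theta^\top\Omega\theta$. Put $\lambda_{jk}=a_{jk}^2(s_{jk}^2-1)/2$. Both sides of (2) are even in $t$, so at $x=t\theta$,
$$\Big(\sum_le^{q^*_l}\Big)\big(f_{G_*^s}-f_{G_*}\big)=\frac{t^2}{\sqrt{2\pi}}\sum_\Omega e^{t^2\theta^\top\Omega\theta}\int e^{-\lambda t^2}\rho_\Omega(\lambda)\,d\lambda, \tag{4}$$
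where
$$\rho_\Omega=\sum_{(j,k):\,\Omega^*_{jk}=\Omega}e^{c_j^*}v^*_{jk}\,h_{a_{jk}}\mathbf 1_{[0,\lambda_{jk}]}.$$
Since $\lambda_{jk}(0)=0$, the coefficients of each integral are polynomials in $t$. Distinct Gaussian exponentials are linearly independent over the polynomials, so each integral is $O(u^\nu)$. By (3), so are all moments of every $\rho_\Omega$.

The $i$-th Taylor coefficient of $h_a$ is $\binom{-1/2}{i}(2/a^2)^i$. By the Vandermonde determinant, a non-trivial combination of at most $R$ distinct functions $h_a$ vanishes at $0$ to order at most $R-1$. Hence every non-empty partial sum of the functions $e^{c^*_j}v^*_{jk}h_{a_{jk}}$ belonging to $\Omega$ has modulus $\gtrsim|\lambda|^{R-1}$ near $0$.

The point $0$ and the $\lambda_{jk}$ belonging to $\Omega$ divide their convex hull into at most $R$ gaps. On each gap, $\rho_\Omega$ is such a partial sum up to sign. Thus $\rho_\Omega$ has at most $R-1$ sign changes. Apply Lemma A.2 to the longest gap, with $Z=r=R-1$. This gives $|\lambda_{jk}|^{2R-1}=O(u^\nu)$ for all $j,k$. Finally, $\mathcal L(G_*^s,G_*)\lesssim\max|\lambda_{jk}|$. ∎

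### A.3 Proof of Theorem 3.3

We use Le Cam's two-point bound [13, Chapter 2]. The Kullback–Leibler divergence between the samples under $G$ and $G'$ is $\mathrm{KL}=n\|f_G-f_{G'}\|^2/(2\sigma^2)$, and every estimator satisfies
$$\max_{H\in\{G,G'\}}\mathbb E_H\mathcal L(\overline G_n,H)\ge\tfrac18\,\mathcal L(G,G')\,e^{-\mathrm{KL}}. \tag{5}$$

**Step 1: The truth.** Choose distinct $a_1,\dots,a_N\in[1,2]$. Put $y_j=2/a_j^2$, $h_j=h_{a_j}$ and $t=e_1^\top x$. Use the gate
$$A^*_j=\tfrac12(a_j^2-a_N^2)\,e_1e_1^\top,\qquad c_j^*=0. \tag{6}$$
Then $W(t)=g_j^*(x)\phi(a_jt)$ does not depend on $j$. Set
$$w^*_{j1}=a_je_1,\qquad v^*_{j1}=v_j:=\frac{\kappa}{\prod_{l\ne j}(y_j-y_l)},$$
with $\kappa>0$ so small that all $|v_j|\le1$.

We choose the $a_j$ so that no non-empty proper subset of the $v_j$ sums to zero. This is possible because each such sum is a non-zero rational function of $y$: it has a pole at $y_j=y_l$ when $j$ is in the subset and $l$ is not.

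For $k\ge2$, take $v^*_{jk}=1$ and $w^*_{jk}=a_{jk}e_1$ with $a_{jk}\in[1,2]$, keeping all $Nm$ weights distinct. Then $G_*$ is regular, and the neurons $(j,1)$ form one resonance class.

**Step 2: The curve.** Let $\Lambda(z)=1+\xi_1z+\dots+\xi_{N-1}z^{N-1}$. Let $G_\epsilon$ be the parameter $G^s_*$ with $\lambda_{j1}=\epsilon\Lambda(\epsilon y_j)$ and with $s_{jk}=1$ for $k\ge2$. By (2),
$$f_{G_\epsilon}-f_{G_*}=t^2W(t)\int e^{-\lambda t^2}\rho_\epsilon(\lambda)\,d\lambda,\qquad\rho_\epsilon=\sum_jv_jh_j\mathbf 1_{[0,\lambda_{j1}]}. \tag{7}$$
Define $I_p(z)=\int_0^{\Lambda(z)}(\tau-1)^p(1+z\tau)^{-1/2}d\tau$. The $v_j/\kappa$ are the weights of a divided difference, so
$$\int(\lambda/\epsilon-1)^p\rho_\epsilon(\lambda)\,d\lambda=\epsilon\sum_jv_jI_p(\epsilon y_j)=\kappa\,\epsilon^N I_p[\epsilon y_1,\dots,\epsilon y_N]. \tag{8}$$
The divided difference on the right is analytic in $(\epsilon,\xi)$. At $\epsilon=0$ it is the coefficient of $z^{N-1}$ in $I_p$. Splitting the integral at $\tau=1$, this coefficient equals $\beta_p+Q_p(\xi)$, where
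$$\beta_p=\binom{-1/2}{N-1}\int_0^1(\tau-1)^p\tau^{N-1}d\tau,\qquad Q_p=[z^{N-1}]\int_0^{\Lambda(z)-1}\frac{\tau^p\,d\tau}{\sqrt{1+z+z\tau}}.$$
The number $\beta_p$ is non-zero, with sign $(-1)^{N-1+p}$. The last integral is $(\Lambda-1)^{p+1}/(p+1)$ plus $z(\Lambda-1)^{p+1}$ times an analytic function of $(z,\Lambda-1)$. Therefore
$$Q_{N-1}=0,\qquad Q_{N-2}=\frac{\xi_1^{N-1}}{N-1},$$
$$Q_p=\xi_1^p\,\xi_{N-1-p}+\big(\text{a polynomial in }\xi_1,\dots,\xi_{N-2-p}\big)\qquad(p<N-2).$$

Consider the equations $\beta_p+Q_p=0$ for $p=N-2,\dots,0$. Since $\beta_{N-2}<0$, the first has a solution $\xi_1>0$. The others determine $\xi_2,\dots,\xi_{N-1}$ in turn. The Jacobian is triangular with non-zero diagonal. The implicit function theorem gives an analytic $\xi(\epsilon)$ for which (8) vanishes for all $p\le N-2$.

With this choice, $G_\epsilon$ is an arc in $\Theta$, and (8) gives
$$M_p(\rho_\epsilon)=0\ \ (p\le N-2),\qquad |M_{N-1}(\rho_\epsilon)|\asymp\epsilon^{2N-1},\qquad M_p(\rho_\epsilon)=O(\epsilon^{N+p})\ \ (p\ge N). \tag{9}$$
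By (3) and (7), $\|f_{G_\epsilon}-f_{G_*}\|\asymp\epsilon^{2N-1}$. Expert $j$ changes by $\epsilon v_jt^2\phi(a_jt)+O(\epsilon^2)$, and the true experts are distinct by Lemma B.1. Hence $\mathcal L(G_\epsilon,G_*)\asymp\epsilon$. Part (a) follows from (5).

**Step 3: Experts close to the truth cannot imitate $f_{G_\epsilon}$.** We claim that, for a small $\epsilon_0>0$,
$$\epsilon^{2N-1}\le C_1\big(\|f_G-f_{G_\epsilon}\|+\mathcal L(G,G_*)^{2N-1}\big)\qquad\text{on }\Theta\times[0,\epsilon_0]. \tag{10}$$
We apply Lemma A.1, with $b^2$ the sum of the squares of the two terms in parentheses. Take an arc $(G(u),\epsilon(u))$ along which both terms are $O(u^\nu)$, where $\nu\ge1$.

Theorem 3.2 at the regular point $G_{\epsilon(0)}$ gives $\mathcal L(G(0),G_{\epsilon(0)})=0$. Since also $\mathcal L(G(0),G_*)=0$, we have $\epsilon(0)=0$. By (7), all coefficients of $f_{G_{\epsilon(u)}}-f_{G_*}$ are even elements of the field $\mathcal K$ of Appendix B. So Proposition B.2 lets us replace $G(u)$ with some $G_*^{s(u)}$.

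Let $\rho=\sum_jv_jh_j\mathbf 1_{[0,\lambda_j]}$ be the density in (4) for $G_*^{s(u)}$ and the class of the neurons $(j,1)$, with $\theta=e_1$. Subtracting the versions of (4) for $G_*^{s(u)}$ and $G_{\epsilon(u)}$ gives
$$M_p(\rho)=M_p(\rho_{\epsilon(u)})+O(u^\nu)\qquad\text{for all }p. \tag{11}$$
Put $\eta=\max_j|\lambda_j|$. The derivatives of each expert in its variables $s_{jk}$ are non-zero multiples of $t^2\phi(at)$ with distinct values of $a$, so they are linearly independent. Thus $\eta\lesssim\mathcal L(G_*^s,G_*)$, and $\eta^{2N-1}=O(u^\nu)$.

Split $\rho=\rho^{(1)}+\rho^{(2)}$, where
$$\rho^{(1)}=\Big(\sum_jv_jh_j\Big)\mathbf 1_{[0,\lambda_1]},\qquad\rho^{(2)}=\sum_{j\ge2}v_jh_j\mathbf 1_{[\lambda_1,\lambda_j]}.$$
Since $\sum_jv_jh_j(\lambda)=O(|\lambda|^{N-1})$, we have $M_p(\rho^{(1)})=O(\eta^{N+p})$.

Between consecutive points $\lambda_j$, the function $\rho^{(2)}$ is, up to sign, a non-empty proper partial sum of the $v_jh_j$. By Step 1, such a sum has no zero near $0$. So $\rho^{(2)}$ has $Z\le N-2$ sign changes, all in $[-\eta,\eta]$. If $\omega$ is the monic polynomial with these zeros, then
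$$\Big|\int\lambda^{N-1-Z}\omega\rho^{(2)}\Big|\le\eta^{N-1-Z}\Big|\int\omega\rho^{(2)}\Big|.$$
Expanding both sides, and then using (9) and (11), gives
$$|M_{N-1}(\rho^{(2)})|\lesssim\sum_{p\le N-2}\eta^{N-1-p}|M_p(\rho^{(2)})|\lesssim u^\nu+\eta^{2N-1}.$$
Hence $M_{N-1}(\rho)=O(u^\nu)$. By (9) and (11), $\epsilon(u)^{2N-1}=O(u^\nu)$. This proves (10).

**Step 4: Change of measure.** Let $C_2$ be the constant in Theorem 3.1, and define $\epsilon$ by $\epsilon^{2N-1}=4C_1C_2n^{-1/2}$. By Markov's inequality, the event
$$E=\big\{\|f_{\widehat G_n}-f_{G_\epsilon}\|\le2C_2n^{-1/2}\big\}$$
has probability at least $\frac12$ under $G_\epsilon$. On $E$, inequality (10) gives $\mathcal L(\widehat G_n,G_*)^{2N-1}\ge2C_2n^{-1/2}$.

The divergence between the samples under $G_\epsilon$ and $G_*$ is bounded in $n$. The data processing inequality gives $\mathrm{KL}\ge\frac12\log(1/\mathbb P_{G_*}(E))-\log2$. So $\mathbb P_{G_*}(E)$ is bounded away from zero, which proves (b). ∎

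### A.4 Proof of Theorem 3.4

**Step 1: Two hypotheses.** Both hypotheses use the gate (6), and we keep the notation $a_j,y_j,h_j,t,W$. A neuron of expert $j$ with *mass* $b$ and *location* $\lambda$ means
$$(v,w)=(b\,a_j/a',\ a'e_1),\qquad a'=\sqrt{a_j^2+2\lambda}.$$
Let $P=2N(m-1)$, and partition $[P]$ into $2N$ blocks $\mathcal I_j,\mathcal I_j'$ of size $m-1$. Introduce the $2P+3$ unknowns $\zeta=(\beta_0,\xi_0,\xi_1,(\beta_i,\tau_i)_{i\in[P]})$, and put
$$(o_j,r_j,b_j)=\begin{cases}(0,\ \epsilon,\ 1+\epsilon\beta_0),&j=1,\\(\epsilon^2\xi_0,\ \epsilon+\epsilon^2\xi_1,\ -1),&j=2,\\(0,\ 0,\ 1),&j\ge3.\end{cases}$$

- In $G$, expert $j$ has a neuron of mass $b_j$ at $r_j$, and a neuron of mass $\epsilon\beta_i$ at $\epsilon\tau_i$ for each $i\in\mathcal I_j$.
- In $G'$, expert $j$ has a neuron of mass $-\epsilon\beta_i$ at $\epsilon\tau_i$ for each $i\in\mathcal I'_j$. Its last neuron is at $o_j$, with the mass that makes the total equal to that in $G$.

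Each expert has $m$ neurons. Since the total masses agree, (2) gives
$$\mathcal E_j-\mathcal E'_j=t^2\phi(a_jt)\int e^{-\lambda t^2}h_jS_j\,d\lambda,\qquad S_j=b_j\mathbf 1_{[o_j,r_j]}+\epsilon\sum_{i\in\mathcal I_j\cup\mathcal I_j'}\beta_i\mathbf 1_{[o_j,\epsilon\tau_i]}.$$
Therefore $f_G-f_{G'}=t^2W(t)\int e^{-\lambda t^2}\rho\,d\lambda$, with $\rho=\sum_jh_jS_j$.

**Step 2: Cancelling moments by quadrature.** For a polynomial $\psi$, let $T_\epsilon(\psi)=\epsilon^{-2}\int\psi(\lambda/\epsilon)\rho(\lambda)\,d\lambda$. Substitute $\lambda=\epsilon\tau$. The terms of order $1/\epsilon$ from the first two experts cancel, so $T_\epsilon(\psi)$ is analytic in $(\epsilon,\zeta)$. With $\kappa=(y_2-y_1)/2\ne0$,
$$T_0(\psi)=\int_0^1(\beta_0+\kappa\tau)\psi\,d\tau+\xi_0\psi(0)-\xi_1\psi(1)+\sum_i\beta_i\int_0^{\tau_i}\psi\,d\tau .$$
In terms of $\chi(\tau)=\int_0^\tau\psi$, this reads
$$T_0(\psi)=(\beta_0+\kappa)\chi(1)+\xi_0\chi'(0)-\xi_1\chi'(1)+\sum_i\beta_i\chi(\tau_i)-\kappa\int_0^1\chi. \tag{12}$$

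Take the $\tau_i$ to be the nodes of the $P$-point Gauss rule for the weight $\tau^2(1-\tau)^2$ on $[0,1]$. A polynomial $\chi$ of degree at most $2P+3$ is its cubic Hermite interpolant at $0$ and $1$, plus $\tau^2(1-\tau)^2\chi_1$ with $\deg\chi_1\le2P-1$. The Gauss rule is exact for $\chi_1$.

It follows that $\int_0^1\chi$ is a fixed linear combination of $\chi(0),\chi'(0),\chi(1),\chi'(1)$ and the $\chi(\tau_i)$, with positive weights on the $\chi(\tau_i)$. As $\chi(0)=0$, we can choose $\zeta$, with $\beta_i\ne0$ for $i\in[P]$, so that (12) vanishes whenever $\deg\psi\le2P+2$.

The partial derivatives of (12) in $\zeta$ are the functionals
$$\chi(1),\quad\chi'(0),\quad-\chi'(1),\quad\chi(\tau_i),\quad\beta_i\chi'(\tau_i).$$
By Hermite interpolation, they are linearly independent on the $(2P+3)$-dimensional space $\{\chi:\deg\chi\le2P+3,\ \chi(0)=0\}$. The implicit function theorem gives an analytic $\zeta(\epsilon)$ with $T_\epsilon(\tau^p)=0$ for $p\le2P+2$.

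**Step 3: Conclusion.** Every moment $M_p(\rho)=\epsilon^{p+2}T_\epsilon(\tau^p)$ is now $O(\epsilon^{2P+5})$. By (3),
$$f_G-f_{G'}=O\big(\epsilon^{4N(m-1)+5}\big). \tag{13}$$
On the other hand, $\mathcal E_j-\mathcal E_j'=\pm\epsilon t^2\phi(a_jt)+O(\epsilon^2)$ for $j=1,2$. Under both hypotheses, the experts converge to the distinct functions $\pm\mathrm{GELU}(a_jt)$. So $G,G'\in\Theta_\delta$ for small $\delta$ and $\epsilon$, and $\mathcal L(G,G')\asymp\epsilon$. Apply (5) with $\epsilon=n^{-1/(8N(m-1)+10)}$. ∎

### A.5 Proof of Theorem 3.5

Write $q=q_1$ and $D_j=\mathcal E_j-\mathcal E_j'$. Take an arc in $\Theta_\delta\times\Theta$ with $f_G-f_{G'}=O(u^\nu)$, where $\nu\ge1$. By Proposition B.3, after relabelling $G'$,
$$e^qD_1+D_2=O(u^\nu). \tag{14}$$
We may assume that $(D_1,D_2)$ has exact order $u^{\nu'}$ with $\nu'<\nu$. By Lemma A.1, it suffices to show that $(8m-3)\nu'\ge\nu$.

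**Step 1: Reduction to step functions.** Choose a unit vector $\theta$ such that:

- the leading coefficient of $(D_1,D_2)$ does not vanish identically on $\mathbb R\theta$;
- $\alpha=\theta^\top A_1\theta$ is non-zero at $u=0$;
- none of the $4m$ weight vectors is orthogonal to $\theta$ at $u=0$.

Almost every $\theta$ qualifies. On this line,
$$D_j(t\theta)=\beta_jt+t\sum_{i=1}^{2m}b_{ji}\Psi(a_{ji}t),$$
where $\beta_j$, $b_{ji}$ and $a_{ji}>0$ are analytic in $u$.

At $u=0$, the functions $e^{q(t\theta)}$ and $1$ are linearly independent. The odd part of (14) therefore gives $\beta_j=O(u^\nu)$.

For each limiting value $a$ of the $a_{ji}$, put $B_{j,a}=\sum_{i:a_{ji}(0)=a}b_{ji}$. The even part of the left side of (14) equals $t\sum_a(e^qB_{1,a}+B_{2,a})\Psi(at)$ plus a function with coefficients in $\mathcal K$. Lemma B.1 gives $e^qB_{1,a}+B_{2,a}=O(u^\nu)$, and so $B_{j,a}=O(u^\nu)$. In particular, $\sum_ib_{ji}=O(u^\nu)$.

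After changing $\beta_j$ and $b_{j1}$ by $O(u^\nu)$, we may assume that $\beta_j=0$ and $\sum_ib_{ji}=0$. This preserves (14) and the order $\nu'$ on the line. Now
$$D_j(t\theta)=t^2\int\Big(\sum_ib_{ji}\mathbf 1_{[0,a_{ji}]}(s)\Big)\phi(st)\,ds,$$
and the step function in parentheses is supported in a fixed compact subinterval of $(0,\infty)$.

Put $\alpha_1=\alpha$ and $\alpha_2=0$, and substitute $\lambda=s^2/2-\alpha_j$. This gives
$$(e^{q_j}D_j)(t\theta)=\frac{t^2}{\sqrt{2\pi}}\int e^{-\lambda t^2}k_jS_j\,d\lambda,\qquad k_j(\lambda)=(2\lambda+2\alpha_j)^{-1/2}.$$
Here $S_j$ is a uniformly bounded, compactly supported step function with at most $2m$ jumps, and $k_j\asymp1$ on its support. By (3) and (14), all moments of $\rho=k_1S_1+k_2S_2$ are $O(u^\nu)$. Also,
$$u^{\nu'}\lesssim\eta:=\int(|S_1|+|S_2|).$$

**Step 2: Counting sign changes.** The jumps of $S_1$ and $S_2$ occur at $L\le4m$ distinct points, which bound $L-1$ gaps. On a gap where both step functions are non-zero, $(k_1/k_2)^2=\lambda/(\lambda+\alpha)$. So the derivative of $k_1/k_2$ is bounded away from zero there, and $\rho$ has at most one zero in the gap. On the other gaps, $\rho$ does not change sign.

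Thus $\rho$ has at most $(L-2)+(L-1)$ sign changes. If $L=4m$, no jump is shared, so only one step function is non-zero on each of the two outer gaps. This lowers the count by two. In all cases, $\rho$ has at most $8m-5$ sign changes.

**Step 3: Conclusion.** On some gap $J$, the value $\gamma=\max(|S_1|,|S_2|)$ satisfies $\gamma|J|\ge\eta/(8m)$. Since $\gamma\lesssim1$, also $|J|\gtrsim\eta$.

If one step function vanishes on $J$, or if $|S_1|$ is less than a small constant times $\gamma$, then $|\rho|\gtrsim\gamma$ on $J$. Otherwise $|(\rho/k_2)'|\gtrsim\gamma$ on $J$. In either case, $|\rho(\lambda)|\gtrsim\gamma|\lambda-z_0|$ on $J$ for some $z_0\in\bar J$. Lemma A.2 gives
$$u^\nu\gtrsim\gamma|J|^{8m-3}\gtrsim\eta^{8m-3}\gtrsim u^{(8m-3)\nu'}.$$
This proves the inequality. The rate follows from Theorems 3.1 and 3.4. ∎

### A.6 Proofs of Propositions 3.6 and 3.7

*Proof of Proposition 3.6.* Let $\varphi$ be the activation, and let $\mathcal S$ be the span of the functions $Q(x)\varphi^{(i)}(w^\top x)$ with $Q$ a polynomial. This space contains all coefficients of experts along arcs.

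Distinct gate exponentials are linearly independent over $\mathcal S$. In case (i), an element of $\mathcal S$ restricts on a line to a ratio of sums of terms $Q(t)e^{\beta t}$. It is either zero or of modulus $e^{O(t)}$ as $t\to\infty$, so distinct factors $e^{\alpha t^2}$ cannot cancel. In case (ii), the claim follows from Lemma B.1, since the exponents occurring in derivatives of GELU have no linear term.

Step 1 of Proposition B.3 uses only this independence, so it applies here, with $z=t$ in case (ii). Take an arc with $f_G-f_{G'}=O(u^\nu)$. Suppose that, after relabelling, $(q-q',D_1,D_2)$ has leading term $u^{\nu'}(\dot q,\dot D_1,\dot D_2)$ with $1\le\nu'<\nu$. Identity (16) below gives
$$(1+e^q)(e^q\dot D_1+\dot D_2)+e^q\,\dot q\,(\mathcal E_1-\mathcal E_2)=0,$$
where $q$ and $\mathcal E_j$ are evaluated at $u=0$. The factors multiplying $e^{2q}$ and $1$ give $\dot D_1=\dot D_2=0$. Then $\dot q=0$, a contradiction.

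Lemma A.1 now gives $\mathcal L(G,G')\lesssim\|f_G-f_{G'}\|$. The proof of Theorem 3.1 applies to all these analytic models. ∎

*Proof of Proposition 3.7.* Write $A_1=\sum_{l=1}^L\alpha_l\theta_l\theta_l^\top$ with unit vectors $\theta_l$, all $\alpha_l\ne0$, and $L\le d+1$ even. This is the spectral decomposition, with one term split in half if necessary. Take $r=8m-3>L$.

Apply the construction of Appendix A.4 with $N=2$ in the direction $\theta_l$, with $a_1^2-a_2^2=2\alpha_l$. The restriction $a_j\in[1,2]$ served only to stay in $\Theta$ and can be dropped. We obtain one-hidden-layer networks $D_{1l},D_{2l}$ of exact order $\epsilon$ with
$$e^{\alpha_l(\theta_l^\top x)^2}D_{1l}+D_{2l}=O(\epsilon^r).$$
The products $\Pi_j=\prod_lD_{jl}$ have exact order $\epsilon^L$. Since $L$ is even, $e^{x^\top A_1x}\Pi_1-\Pi_2=O(\epsilon^r)$.

The Taylor coefficient of GELU of even order $L$ is non-zero. Solving a Vandermonde system gives a combination of $\mathrm{GELU}(s),\dots,\mathrm{GELU}(rs)$ equal to $s^L+O(|s|^{r+1})$. By polarization, some fixed one-hidden-layer GELU network satisfies $H(z)=z_1\cdots z_L+O(\|z\|^{r+1})$.

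Then $\widetilde\Pi_j=H(D_{j1},\dots,D_{jL})$ has two hidden layers and bounded weights, and equals $\Pi_j+O(\epsilon^{r+1})$. Add $e^{-c_1}\widetilde\Pi_1$ to the first true expert and $-\widetilde\Pi_2$ to the second. The experts move by order $\epsilon^L$, while the regression function moves by $O(\epsilon^r)$. By (5), the risk is $\gtrsim n^{-L/(2r)}$. Take $m$ so large that $L/(2r)\le\gamma$. ∎

## B Identifiability of Quadratic Gating MoE with GELU Experts

Let $\mathcal R$ be the ring of finite sums $\sum_iQ_i(x)\exp(x^\top\Gamma_ix+b_i^\top x)$, with real polynomials $Q_i$, real symmetric $\Gamma_i$ and real $b_i$. Let $\mathcal K$ be its field of fractions. Comparing growth along lines shows that distinct exponentials of this form are linearly independent over the polynomials.

**Lemma B.1.** *If $w_1,\dots,w_L$ are non-zero and distinct up to sign, then $1,\Psi(w_1^\top x),\dots,\Psi(w_L^\top x)$ are linearly independent over $\mathcal K$.*

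*Proof.* Clearing denominators and restricting to a generic line through the origin reduces the claim to $d=1$, with distinct $a_l>0$.

Suppose $\sum_lF_l\Psi(a_lt)\in\mathcal K$, with $F_l\in\mathcal K$ not all zero. Choose such a relation with the fewest terms and with one $F_l$ equal to $1$. Differentiation gives a shorter relation, so all $F_l$ are constants.

Let $a$ be the smallest $a_l$ with $F_l\ne0$. Then
$$H(t)=\phi(at)^{-1}\sum_lF_l\,\big(1-\Phi(a_lt)\big)\in\mathcal K .$$
As $t\to\infty$, the asymptotic expansion of $H$ is a non-zero multiple of the Mills series $\sum_i(-1)^i(2i-1)!!\,(at)^{-2i-1}$, which diverges.

However, every non-zero element of $\mathcal K$ equals $e^{\alpha t^2+\beta t}Q(t)(1+O(e^{-ct}))$ for some rational $Q\ne0$ and $c>0$. For $H$ we must have $\alpha=\beta=0$. Its expansion is then the convergent Laurent series of $Q$ at infinity, a contradiction. ∎

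Each expert splits into an odd and an even part:
$$\mathcal E_j(x)=\ell_j^\top x+\sum_k(z_{jk}^\top x)\,\Psi(w_{jk}^\top x),\qquad z_{jk}=v_{jk}w_{jk},\quad\ell_j=\tfrac12\sum_kz_{jk}. \tag{15}$$
In the even part we may replace $(z_{jk},w_{jk})$ by $(-z_{jk},-w_{jk})$, leaving $\ell_j$ as it is.

**Proposition B.2.** *Let $G_*$ be regular, let $G(u)$ be an arc in $\Theta$ with $f_{G(0)}=f_{G_*}$, and let $\nu\ge1$. Suppose that the coefficients of $f_{G(u)}-f_{G_*}$ of order less than $\nu$ are even functions in $\mathcal K$. Then there is an analytic $s(u)$, with $s_{jk}(0)=1$, such that after relabelling, the gates and experts of $G(u)$ and $G_*^{s(u)}$ differ by $O(u^\nu)$.*

*Proof.* First let $u=0$. By Lemma B.1, each of the $Nm$ true weights equals a fitted weight up to sign. This matching is a bijection, and matched neurons satisfy $v_{il}g_i=v^*_{jk}g_j^*$.

The $g_j^*$ are linearly independent because the $A_j^*$ are distinct. So all neurons of a fitted expert match the same true expert, and after relabelling $g_j=\kappa_jg_j^*$ for constants $\kappa_j$. Since $\sum_jg_j=\sum_jg^*_j=1$, every $\kappa_j$ equals $1$. With signs chosen in (15), the quantities $g_j,v_{jk},w_{jk}$ therefore take their true values at $u=0$.

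For general $u$, the even part of $f_{G(u)}-f_{G_*}$ is
$$\sum_{j,k}U_{jk}\Psi(w_{jk}^{*\top}x)+\sum_{j,k}g_j\,(z_{jk}^\top x)\big[\Psi(w_{jk}^\top x)-\Psi(w_{jk}^{*\top}x)\big],$$
where $U_{jk}=(g_jz_{jk}-g_j^*z^*_{jk})^\top x$. All coefficients of $U_{jk}$ and of the second sum lie in $\mathcal K$. Lemma B.1 gives $U_{jk}=O(u^\nu)$.

Suppose that $(g_j-g_j^*,\,z_{jk}-z_{jk}^*)_{j,k}$ has leading term $u^{\nu'}(\dot g_j,\dot z_{jk})$ with $1\le\nu'<\nu$. Then
$$\dot g_j\,z_{jk}^{*\top}x+g_j^*\,\dot z_{jk}^\top x=0 .$$
So the continuous function $\dot g_j/g_j^*$ is constant on almost every ray from the origin, and hence is constant. Since $\sum_j\dot g_j=0$, these constants vanish. Then $\dot z_{jk}=0$ as well, a contradiction.

Thus $g_j-g_j^*$ and $z_{jk}-z_{jk}^*$ are $O(u^\nu)$. The odd part now gives $\sum_jg_j^*\,(\ell_j-\ell_j^*)^\top x=O(u^\nu)$, so $\ell_j-\ell_j^*=O(u^\nu)$. Put $s_{jk}=v^*_{jk}/v_{jk}$. Then $w_{jk}=z_{jk}/v_{jk}=s_{jk}w_{jk}^*+O(u^\nu)$. The parameter $G_*^s$ has the same $g_j,z_{jk},\ell_j$ as $G_*$, so the claim follows from (15). ∎

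For $N=2$, write $q=q_1$, $g=g_1$ and $D_j=\mathcal E_j-\mathcal E_j'$, where primes refer to $G'$. Then
$$(1+e^q)(f_G-f_{G'})=e^qD_1+D_2+(1+e^q)(g-g')(\mathcal E_1'-\mathcal E_2'). \tag{16}$$

**Proposition B.3.** *Let $N=2$, and suppose that $f_G-f_{G'}=O(u^\nu)$ along an arc in $\Theta_\delta\times\Theta$, with $\nu\ge1$. After possibly swapping the experts of $G'$ and negating $q'$, we have $q-q'=O(u^\nu)$ and $e^qD_1+D_2=O(u^\nu)$.*

*Proof.* **Step 1: The point $u=0$.** By Lemma B.1 and (15), distinct exponentials $e^{x^\top\Gamma x}$ are linearly independent over the space of GELU networks. Expand the four experts in a basis of their real span. After clearing denominators, this independence shows that
$$\mathcal E_2+g(\mathcal E_1-\mathcal E_2)=\mathcal E'_2+g'(\mathcal E'_1-\mathcal E'_2)$$
holds separately in each basis coordinate. A coordinate in which $\mathcal E_1$ and $\mathcal E_2$ differ gives $g=\kappa_0+\kappa_1g'$ with constants $\kappa_0,\kappa_1$.

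Restrict to a line $x=t\theta$ on which $q$ is not constant. Both gates are logistic functions of $z=t^2$, and the identity extends analytically to all real $z$. Both are non-constant, with range $(0,1)$, so $(\kappa_0,\kappa_1)$ is $(0,1)$ or $(1,-1)$. After a possible swap, $q'=q$. Independence then gives $D_1=D_2=0$.

**Step 2: Higher orders.** Suppose that $q-q'$ has leading term $u^{\nu'}\dot q$ with $1\le\nu'<\nu$. The coefficient of $u^{\nu'}$ in (16) gives
$$T+g\,\dot q\,(\mathcal E_1-\mathcal E_2)=0,$$
where $g$ and $\mathcal E_j$ are evaluated at $u=0$, and $T$ is a coefficient of $e^qD_1+D_2$.

The function $T$ is an $\mathcal R$-linear combination of $1$ and functions $\Psi(w^\top x)$. The difference $\mathcal E_1-\mathcal E_2$ is such a combination whose multipliers are linear forms, not all zero. By Lemma B.1,
$$(1+e^q)F=e^q\,\dot q\,\ell^\top x$$
for some $F\in\mathcal R$ and $\ell\ne0$. On a generic line, both sides extend to entire functions. The left side has infinitely many complex zeros and the right side has finitely many, a contradiction.

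Hence $q-q'=O(u^\nu)$, and (16) gives the second claim. ∎
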